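# Optimal Numerical Vector Aggregation for Every Number of Messages in the Shuffle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summing sparse numerical vectors is a basic step in federated learning and key-value analytics. In the shuffle model of differential privacy, the attainable accuracy depends on how many messages each user may send. For $n$ users holding high-dimensional $s$-sparse ternary vectors, we determine the optimal maximum error up to polylogarithmic factors, for every fixed sparsity $s$ and every fixed number $m$ of messages. The error is $n^{s/(2s+2)}$ with one message, is $n^{1/8}$ with $m=s\ge2$ messages, and is polylogarithmic exactly when $m\ge s+1$. An explicit formula covers all intermediate cases. The lower bound allows messages of any length and arbitrary analyzers. It rests on a structural result: in every accurate protocol, a user's entries can be list-decoded from groups of messages that an attacker can partly link. The matching mechanism hashes at two resolutions and sends $O(\log n)$ bits. For $m<s$, we also show that the total squared error has a threshold at dimension $n^{1/\lceil s/m\rceil}$.

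## 1 Introduction

Local differential privacy needs no trusted party, but it incurs error of order $\sqrt n$ even on a single count. The shuffle model [2], [3], [4] lowers this error by passing all messages through an anonymous channel. Each message must be anonymized separately, so the number of messages per user is a principal cost of a protocol.

Sparsified gradients and key-value records are both modeled by vectors in $\{-1,0,1\}^d$ with $s$ non-zero entries [1]. The analyzer wants every coordinate of their sum. Sending each entry in its own message is the natural approach. This work asks whether that many messages are needed, and what accuracy is possible with fewer.

### 1.1 Existing Results

Zhou et al. [5] and Wang et al. [1] study this problem in the local model. Wang et al. give the minimax optimal Collision and CoCo mechanisms and analyze their amplification by shuffling. They leave multi-message protocols to future work.

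The shuffle model is well understood for $s=1$. Ghazi et al. [6] show that the optimal single-message error is $\tilde\Theta(\min\{n^{1/4},\sqrt d\})$. Two messages suffice for polylogarithmic error [7], [8]. For $s\ge2$ and $m\le s$, we know of no earlier tight bound on the maximum error.

### 1.2 Our Contributions

Let $k=\lceil s/m\rceil$. For $2\le m\le s$, split $s$ as evenly as possible into $m-1$ integers, and let $G_j$ be the sum of the $j$ largest. Define

$$
\tau=\begin{cases}
\dfrac1{s+1}, & m=1,\\[2mm]
\displaystyle\min_{1\le j\le m-1}\frac{G_j+1}{(k+1)G_j-(j-1)k}, & 2\le m\le s,\\[2mm]
1, & m>s.
\end{cases}\tag{1}
$$

For constant $\epsilon$, inverse polynomial $\delta\le 1/n$, and $n\le d\le n^{O(1)}$, we prove that the optimal maximum error of the sum is

$$\tilde\Theta\big(n^{(1-\tau)/2}\big).$$

**Table 1.** The optimal error exponent $(1-\tau)/2$. The local model has exponent $1/2$.

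| | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ | $m=6$ | $m=7$ |
|---|---|---|---|---|---|---|---|
| $s=1$ (known) | 1/4 | 0 | 0 | 0 | 0 | 0 | 0 |
| $s=2$ | 1/3 | 1/8 | 0 | 0 | 0 | 0 | 0 |
| $s=3$ | 3/8 | 5/18 | 1/8 | 0 | 0 | 0 | 0 |
| $s=4$ | 2/5 | 7/24 | 1/4 | 1/8 | 0 | 0 | 0 |
| $s=5$ | 5/12 | 7/20 | 5/18 | 1/4 | 1/8 | 0 | 0 |
| $s=6$ | 3/7 | 17/48 | 9/32 | 1/4 | 1/4 | 1/8 | 0 |

- **Minimax lower bounds.** Theorem 1 holds for correlated or secret-shared messages of any length, and for biased or non-linear analyzers. In particular, no encoding reaches polylogarithmic error with $s$ messages.
- **An optimal mechanism.** Theorem 2 matches the lower bound. A few users describe their vector coarsely in $m-1$ messages and spend the remaining message on hiding the others. Both theorems also cover a range of smaller dimensions. For $m=1$ they give $\tilde\Theta(\min\{d^{s/2},n^{s/(2s+2)}\})$ for all $d\le n^{O(1)}$.
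- **A dimension threshold for squared error.** For $m<s$, Theorem 3 shows that total squared error $o(n)$ is attainable when $d$ is slightly below $n^{1/k}$, and unattainable when $d$ is slightly above it.

Section 2 fixes the model and Section 3 discusses the closest work. Section 4 gives the lower bounds and Section 5 the mechanism. Section 6 treats squared error, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

Throughout, $s,m\ge1$, $\epsilon>0$ and $c_0\ge1$ are fixed, $n$ is sufficiently large, and

$$s\le d\le n^{c_0},\qquad n^{-c_0}\le\delta\le 1/n,\qquad L:=\ln^2 n.$$

Positive constants $c,C$ depend only on $s,m,\epsilon,c_0$ and may change between occurrences. We write $A\lesssim B$ for $A\le L^CB$. The notation $\tilde\Theta$ hides the same factors.

### 2.1 Numerical Vectors

User $i$ holds a vector $x_i$ in

$$\mathcal X^s=\{x\in\{-1,0,1\}^d:\|x\|_0=s\}.$$

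For a dataset $D=(x_1,\dots,x_n)$, the target is $h(D)=\sum_i x_i$. Errors for the mean are obtained by dividing by $n$.

### 2.2 The Shuffle Model of Differential Privacy

For multisets, $+$ and $\subseteq$ respect multiplicities.

**Definition 1.** An *$m$-message protocol* consists of a randomizer $\mathcal R$ and an analyzer $\mathcal A$. The randomizer maps $x\in\mathcal X^s$ to a random multiset of at most $m$ messages from a countable set. Every user runs $\mathcal R$ with independent private coins. The analyzer receives $M(D)=\sum_i\mathcal R(x_i)$ and outputs $\hat h=\mathcal A(M(D))$. The protocol is *$(\epsilon,\delta)$-private* if

$$\Pr[M(D)\in E]\le e^\epsilon\Pr[M(D')\in E]+\delta$$

for all events $E$ and all $D,D'$ differing in one user's vector.

### 2.3 Minimax Risks

With infima taken over $(\epsilon,\delta)$-private $m$-message protocols, let

$$
\mathfrak M_\infty=\inf\max_D\big(\mathbb E\|\hat h-h\|_\infty^2\big)^{1/2},
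\qquad
\mathfrak M_2=\inf\max_D\mathbb E\|\hat h-h\|_2^2 .
$$

For $1\le j\le r$, put $G_j(r)=j\lfloor s/r\rfloor+\min\{j,\ s\bmod r\}$, so that $G_j=G_j(m-1)$. Whenever $s$ is a sum of $r$ non-negative integers, the $j$ largest sum to at least $G_j(r)$. This is because evening out two parts never increases that sum.

For $m\le s$ and $T\ge1$, define

$$
U(T)=\min_{1\le j\le m-1}(nT^{j-1})^{1/G_j},\qquad
\psi(T)=\frac{T}{U(T)},\qquad
V^\star=\psi\big(\min\{d,n^\tau\}^k\big),
$$

with $U\equiv1$ when $m=1$. Since $G_j\ge j$, both $U$ and $\psi$ are non-decreasing. Hence multiplying $T$ by $a\ge1$ multiplies each of them by at most $a$. Also $U(n)\le\sqrt n$, because $G_1\ge2$ when $2\le m\le s$. Finally,

$$\psi(n^{k\tau})=n^{1-\tau},\qquad k\tau\le1.\tag{2}$$

Both claims are immediate for $m=1$. For $m\ge2$, (1) says that $(1+(j-1)k\tau)/G_j\ge(k+1)\tau-1$ for all $j$, with equality for some $j$. This is the first claim. The second follows from the term $j=1$ and $G_1\ge k$. In particular, $V^\star=n^{1-\tau}$ when $d\ge n^\tau$.

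## 3 Closely Related Works

### 3.1 Mechanisms

**Collision and CoCo [1].** These mechanisms report one hashed value per user. A user's contribution to an estimated coordinate lies in $\{0,\pm A\}$ with $A\ge s$. On a coordinate held by everyone, the error is therefore at least $\sqrt{(s-1)n}$, whatever the local budget. We use the signed hashing of CoCo, which goes back to Count Sketch [13], but report all entries.

**Blanket and dummy messages.** The privacy blanket is due to Balle et al. [12]. Cheu and Zhilyaev [8] add fake users, and Luo et al. [7] add uniform hashed dummies. Wang et al. [11] treat sets by sending sampled items separately, together with blanket messages. Our upper bound for $m>s$ is essentially that of [7]. The new ingredient for $2\le m\le s$ is a rarely used coarse encoding. Its privacy comes from a form of amplification by subsampling [14].

### 3.2 Lower Bounds

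**Reduction to local privacy.** A single-message protocol is $(\epsilon+\ln n,\delta)$-locally private [3]. Ghazi et al. [6] combine this with structure forced by accuracy. We follow that general plan, although the reduction fails for $m\ge2$. Their bound concerns error at constant success probability, whereas ours concerns mean square error.

**Domination and reconstruction.** Chen et al. [9] show that the output of an $m$-message randomizer is dominated by one fixed distribution, up to a factor $e^\epsilon(en)^m$ and an additive $\delta$. Asi et al. [10] enumerate $m$-subsets of messages to obtain lower bounds for dense unit vectors. See also [20] for single-message bounds in that setting.

Our attack also enumerates subsets, but domination alone cannot give our result. For $m=s$ and $d=n$, even the randomizer that sends $x$ in the clear satisfies that domination bound. We must control how information is divided among the messages, including under secret sharing [21].

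**Borrowed techniques.** Our use of random decoys is inspired by the sampling argument of Katz and Trevisan [15]. The exchange argument is inspired by bounds for two-query locally decodable codes, such as [16]. Lemma 3 is a Poisson form of the second-moment method for planted spread measures, as in [17].

## 4 Minimax Lower Bounds

Fix an $(\epsilon,\delta)$-private $m$-message protocol with $m\le s$. We measure the number $T$ of messages that are available for hiding a user. Privacy will force $T$ to be large. On the other hand, a user who sends such a message has only $m-1$ messages left for its own data, and this costs accuracy.

### 4.1 Blankets and Cohorts

As in [1], we use decomposable inputs. Fix $s$ disjoint buckets of $\lfloor d/s\rfloor$ coordinates. A *box of width $u$* is specified by choosing $u$ coordinates, called *items*, in each bucket. It consists of the $u^s$ zero-one vectors that have one item from each bucket. We identify these vectors with their supports. Let $\mathcal B_0$ be the box of full width. For a box $\mathcal B$, put

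$$\mathcal V(\mathcal B)=\max_D\sum_{a\text{ item of }\mathcal B}\mathbb E(\hat h_a-h_a)^2 .$$

**Definition 2 (Blanket).** Let $\rho_x(z)=\Pr[z\in\mathcal R(x)]$. Let $\nu(z)$ be the largest number such that $\rho_x(z)\ge\nu(z)$ for at least a $1/(4m)$ fraction of $x\in\mathcal B_0$. The *blanket size* is

$$T=\max\Big\{1,\ n\sum_z\nu(z)\Big\}.$$

This replaces the minimum over inputs in [12] by a quantile. By maximality, $\rho_x(z)>\nu(z)$ for less than a $1/(4m)$ fraction of $x\in\mathcal B_0$. Also $\nu(z)\le4m\,\mathbb E_x\rho_x(z)$, so $T\le4m^2n$.

A cohort describes a subpopulation of users, each of whom may have one *spare* message that says little about the input.

**Definition 3 (Cohort).** Let $\mathcal B$ be a box of width $u$. A *record* is a triple $\xi=(x,y_0,y)$, where $x\in\mathcal B$ and $y_0,y$ are multisets of messages with $|y_0|\le1$. We call $y_0$ the spare and write $w=y_0+y$. A *cohort of size $N$ and load $r$* is a probability distribution $P$ on records with $|y|\le r$ such that:

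- **(C1)** $N\,P(x,w)\le\frac n4u^{-s}\Pr[\mathcal R(x)=w]$ for all $x,w$;
- **(C2)** $P(x\mid y_0)\le8m\,u^{-s}$ whenever $P(y_0)>0$;
- **(C3)** $n\nu(z)\le32m^2N\,P(y_0)$ whenever $y_0=\{z\}$ and $P(y_0)>0$.

The cohort is *accurate* if $L^2\le u\le N$ and $10^3(\mathcal V(\mathcal B)+1)\le N$.

We only consider records of positive probability. By (C1), $|w|\le m$ and $N\le n/4$.

### 4.2 Structure of Accurate Protocols

Let $\lambda$ be any measure on non-empty multisets of messages such that

$$\lambda(b)\ge P(b\subseteq w)\ \text{ for all } b,\qquad\sum_b\lambda(b)\le2^{m+1}.\tag{3}$$

Give each multiset $b$ a weight and a list of items:

$$
\operatorname{wt}(b)=\frac{u\lambda(b)}{L^2},\qquad
\Lambda(b)=\Big\{a:\ P(a\in x,\ b\subseteq w)>\frac{\lambda(b)}L\Big\}.
$$

Since $\sum_aP(a\in x,b\subseteq w)\le s\lambda(b)$, every list has at most $sL$ items.

Treat the messages of a record as distinguishable copies. A *cut* of the record is one of the following.

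- A partition of $w$ into non-empty blocks $b_1,\dots,b_p$. Its *anchor* is $\emptyset$ and its weight is $\prod_i\operatorname{wt}(b_i)$.
- If $y_0\ne\emptyset$, a partition of $y$ into non-empty blocks $b_1,\dots,b_p$. Its anchor is $y_0$ and its weight is $\frac{NP(y_0)}L\prod_i\operatorname{wt}(b_i)$.

For each record, fix a cut of maximum weight. From now on, the blocks and anchor of a record refer to this cut. Informally, messages share a block when they are correlated strongly enough to be linked among about $u$ users.

**Lemma 1 (Localization).** For an accurate cohort and any $\lambda$ satisfying (3), with $P$-probability at least $4/5$ every item of $x$ lies in the list of some block of the record.

*Proof.* See Appendix A. ∎

Lemma 1 uses only accuracy. Combining it with privacy limits the number of items that a block can carry.

**Lemma 2 (Cohort bound).** An accurate cohort of size $N$ and load $r$ on a box of width $u$ has $r\ge1$, and

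$$u^{G_j(r)}\lesssim\frac nN\,T\,\max\{T,u\}^{j-1}\qquad\text{for all }1\le j\le r.$$

*Proof.* See Appendix B. ∎

### 4.3 The Error Bound

**Theorem 1.** There is a constant $C_1$ such that the following holds. If $m\le s$ and $d\ge L^{C_1}U(n)$, then every $(\epsilon,\delta)$-private $m$-message protocol satisfies

$$V:=\max_{D}\max_{a\in[d]}\mathbb E(\hat h_a-h_a)^2\gtrsim V^\star .$$

Consequently $\mathfrak M_\infty\gtrsim\sqrt{V^\star}$. Moreover, $V\ge c$ for all $m$ and $d$.

*Proof.* Flipping the sign of one entry changes a coordinate of $h$ by $2$. Markov's inequality and privacy give $1-V\le e^\epsilon V+\delta$, so $V\ge c$. Note also that $\mathcal V(\mathcal B)\le suV$ for a box of width $u$. We apply Lemma 2 to two cohorts.

*Step 1: the blanket is large.* Let $u=\min\{\lfloor d/s\rfloor,\lfloor n/(LV)\rfloor\}$, and suppose $u\ge L^2$. Take $x$ uniform in any box of width $u$, $y_0=\emptyset$ and $y\sim\mathcal R(x)$. This is an accurate cohort of size $n/4$ and load $m$. Lemma 2 with $j=1$ gives $u^k\lesssim T$. Thus

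$$T\gtrsim\min\{d,n/V\}^k.\tag{4}$$

If $u<L^2$, then (4) holds because $T\ge1$.

*Step 2: a large blanket costs accuracy.* Now let $u=\min\{\lfloor d/s\rfloor,\lfloor T/(LV)\rfloor\}$. We claim that $u\lesssim U(T)$. We may assume $u\ge L^2$, so that $T=n\sum_z\nu(z)$ and $T\ge u$.

Let $X_z=\{x\in\mathcal B_0:\rho_x(z)\ge\nu(z)\}$. In a uniformly random box of width $u$, the expected density of $X_z$ is at least $1/(4m)$. So the density is at least $1/(8m)$ with probability at least $1/(8m)$. Call $z$ *usable* for a box when this happens. By averaging, there is a box $\mathcal B$ whose usable messages satisfy $n\sum\nu(z)\ge T/(8m)$.

Draw $x$ uniformly from $\mathcal B$ and $w\sim\mathcal R(x)$. Designate at most one message of $w$ as the spare, choosing each distinct usable $z\in w$ with $x\in X_z$ with probability $\nu(z)/(m\rho_x(z))$. These probabilities sum to at most one. For usable $z$,

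$$\Pr[\text{the input is }x\text{ and the spare is }z]=u^{-s}\,\frac{\nu(z)}m\,\mathbf 1[x\in X_z].\tag{5}$$

Let $P$ be the law of the record given that a spare is designated, and let $N$ be $n/4$ times the probability of that event. Then (C1) holds by construction. Conditions (C2) and (C3) follow from (5) and the density bound. Summing (C3) gives $N\ge T/(256m^3)$. Hence $P$ is an accurate cohort of load $m-1$.

Lemma 2 now shows that $m\ge2$ and that $u^{G_j}\lesssim nT^{j-1}$ for all $j\le m-1$. This proves the claim.

Since $U(T)\le4m^2U(n)$, for $C_1$ large enough the claim rules out $u=\lfloor d/s\rfloor$. Therefore $T/V\lesssim U(T)$, that is,

$$V\gtrsim\psi(T).\tag{6}$$

*Step 3: conclusion.* If $V\ge n^{1-\tau}$, then $V\ge V^\star$ by (2). Otherwise (4) gives $T\gtrsim\min\{d,n^\tau\}^k$, and (6) gives $V\gtrsim V^\star$. ∎

## 5 Optimal Multi-Message Mechanism

### 5.1 Mechanism Design

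A *hash of range $t$* is a pair of independent random functions $H_1:[d]\to[t]$ and $H_2:[d]\to\{-1,1\}$. The function $H_1$ has collision probability at most $1/t$, and is the identity when $t=d$. The function $H_2$ is uniform and pairwise independent. Standard families have seeds of $O(\log n)$ bits.

The *sketch* of a group of non-zero coordinates of $x$ consists of a fresh hash and the pairs $(H_1(a),H_2(a)x_a)$, for the coordinates $a$ of the group in increasing order.

**Definition 4 ($(t,u,q)$-Two-Resolution Mechanism).** There are $m$ *fine* labels and $m-1$ *coarse* labels. Fine labels have range $t$, and their group sizes form the even split of $s$ into $m$ parts. Coarse labels have range $u$, and their group sizes form the even split of $s$ into $m-1$ parts. A *dummy* consists of a uniform label, a fresh hash of that label's range, and as many independent uniform pairs as that label's group size. Each user acts as follows.

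- With probability $1-q$, split the sorted support into consecutive groups of the fine sizes, and send their $m$ labeled sketches.
- With probability $q$, split it into consecutive groups of the coarse sizes, and send their $m-1$ labeled sketches and one dummy.

To estimate $h_a$, the analyzer adds $\mathbf 1[H_1(a)=i]\,H_2(a)\,\beta$ for every pair $(i,\beta)$ in every message, using that message's hash. When $m=1$, the second branch sends only the dummy, we set $u=1$, and the analyzer divides its sum by $1-q$.

There are about $T=nq$ dummies. Hiding the fine sketches requires $T\gtrsim t^k$. The coarse sketches are sent rarely, so they need only be imitated with probability about $q$. This permits $u\approx U(T)$. The two resolutions contribute variances $n/t$ and $T/u$, and (2) says that these balance at $t=n^\tau$.

### 5.2 Theoretical Analyses

**Proposition 1.** Let $T=nq$. The mechanism is $(\epsilon,\delta)$-private if

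$$T\ge Lt^k,\qquad q\le L^{-m},\qquad u^{G_j}\le nT^{j-1}/L^m\quad(1\le j\le m-1).\tag{7}$$

*Proof.* See Appendix C. ∎

**Proposition 2.** For $q\le1/2$ and $T=nq$, the estimator is unbiased and

$$\mathbb E\|\hat h-h\|_\infty^2\lesssim1+\frac nt\mathbf 1[t\neq d]+\frac Tt+\frac Tu .$$

*Proof.* Fix a coordinate $a$. A real pair created from $a$ itself contributes exactly $x_a$. Any other pair contributes a value in $\{-1,0,1\}$ with mean zero. That value is non-zero with probability at most the reciprocal of the range. For a real pair under the identity hash, it is always zero.

For $m\ge2$, every non-zero entry is reported exactly once in either branch. A user's error is therefore bounded and centered, with variance $O(\mathbf 1[t\neq d]/t+q/t+q/u)$. For $m=1$, omitting the data and rescaling add variance $O(q)=O(q/u)$. Users are independent, so Bernstein's inequality and a union bound over the $d$ coordinates give the claim. ∎

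**Theorem 2.** If $m\le s$ and $d\ge U(n)$, then $\mathfrak M_\infty\lesssim\sqrt{V^\star}$. If $m>s$, then $\mathfrak M_\infty\lesssim1$. In both cases each user sends $O(\log n)$ bits.

*Proof.* We may assume $m\le s+1$. Set

$$t=\min\{d,\lfloor n^\tau/L^{m+1}\rfloor\},\qquad T=Lt^k,\qquad q=T/n .$$

Then $T\le n^{k\tau}/L^m\le n/L^m$, so the first two conditions of (7) hold.

If $m=s+1$, then $k=\tau=1$ and $G_j=j$. The choice $u=t$ satisfies (7), and every term in Proposition 2 is polylogarithmic.

If $m\le s$, take $u=\lfloor U(T)/L^m\rfloor$ for $m\ge2$, and $u=1$ for $m=1$. In the former case $U(T)\ge n^{1/s}$, so $u\ge1$. Condition (7) holds, and $T/u\lesssim\psi(T)\lesssim V^\star$.

By (2), $U(T)\le U(n^{k\tau})\le n^\tau$. Also $U(T)\le U(n)\le d$. Thus $t\gtrsim U(T)$, which gives $1\le T/t\lesssim V^\star$. Finally, if $t\ne d$, then $\min\{d,n^\tau\}\ge t\gtrsim n^\tau$, so $n/t\lesssim n^{1-\tau}\lesssim V^\star$. ∎

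Theorems 1 and 2 together give the rates stated in Section 1.2.

## 6 Mean Squared Error

For independent uniform inputs from $\mathcal X^s$, the sum has total sampling variance $\Theta(n)$. It is therefore natural to ask when the cost of privacy, $\mathfrak M_2$, is $o(n)$.

**Theorem 3.** Let $m<s$. If $d^k\le n/L^2$, then $\mathfrak M_2=O(Ld^k)=o(n)$. If $d^k\ge nL^{C_2}$ for a sufficiently large constant $C_2$, then $\mathfrak M_2=\Omega(n)$.

*Proof.* For the upper bound, use Definition 4 with $t=d$ and $q=Ld^k/n$. Remove the coarse labels, let the second branch send $m$ independent dummies, and divide the estimate by $1-q$. Each user's error is centered and has expected squared norm $O(q)$, so the total is $O(Ld^k)$. The proof in Appendix C applies, with the second term of (16) replaced by $q\le1/L$.

For the lower bound, take a box of width $u=\lfloor(nL^{C_2})^{1/k}/s\rfloor$. Since $k\ge2$, we have $L^2\le u\le n/4$. If the total squared error were at most $n/4000-1$, the cohort in Step 1 of Theorem 1 would be accurate on this box. Lemma 2 would give $u^k\lesssim T\le4m^2n$, which fails for large $C_2$. ∎

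## 7 Conclusion

We determined the optimal error exponent for high-dimensional sparse vector aggregation in the shuffle model, for every fixed sparsity and number of messages. Two restrictions explain the rate. Dividing an entry among several messages gains nothing over placing it in one, and a message that hides other users cannot also describe its sender. A mechanism with two hash resolutions meets both restrictions.

**Future research.** For $2\le m\le s$, the maximum error below dimension $n^{1/\lceil s/(m-1)\rceil}$ is not determined here. Our polylogarithmic factors grow with $s$ and $m$, and we have not optimized the dependence on $\epsilon$. The lower bound assumes a common private-coin randomizer and a worst-case limit on the number of messages. Other conventions call for separate analysis.

## Appendix A: Proof of the Localization Lemma

### A.1 Tools

A Poisson process $\Pi$ with finite intensity $\kappa$ on a countable set contains each point $\zeta$ an independent $\mathrm{Poisson}(\kappa(\zeta))$ number of times. Write $\nabla_\zeta f(\Pi)=f(\Pi+\zeta)-f(\Pi)$. We use three known facts.

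**Mecke equation** [18, Ch. 4]. For $g\ge0$, with $\sum^{\ne}$ running over ordered $p$-tuples of distinct copies in $\Pi$,

$$\mathbb E\sum\nolimits^{\ne}_{\zeta}g(\zeta,\Pi)=\sum_\zeta\kappa^{\otimes p}(\zeta)\,\mathbb E\,g(\zeta,\Pi+\zeta_1+\dots+\zeta_p).$$

**Fock space identity** [18, Ch. 18]. If $\mathbb Ef(\Pi)^2<\infty$, then

$$\mathbb Ef(\Pi)^2=\sum_{j\ge0}\frac1{j!}\sum_\zeta\kappa^{\otimes j}(\zeta)\big(\mathbb E\,\nabla_{\zeta_1}\cdots\nabla_{\zeta_j}f(\Pi)\big)^2.$$

**I-MMSE identity** [19]. Let $X$ be a finitely supported random vector and $\Gamma$ an independent standard Gaussian vector. Then $I(X;X+\Gamma)=\frac12\int_0^1\operatorname{mmse}(\gamma)\,d\gamma$, where $\operatorname{mmse}(\gamma)$ is the least mean squared error of estimating $X$ from $\sqrt\gamma X+\Gamma$. This function is non-increasing. Hence, with $\operatorname{Ent}$ denoting entropy in nats,

$$\mathbb E\|X-\mathbb E[X\mid X+\Gamma]\|_2^2\le2\operatorname{Ent}(X).\tag{8}$$

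**Lemma 3 (Planting).** Let $Q$ be a measure on $p$-tuples whose marginal $Q_I$ is at most $K\kappa^{\otimes I}$ for every $I\subseteq[p]$. For $I=\emptyset$, this means that the total mass is at most $K$. Then, for every $f$ with values in $[0,1]$,

$$\sum_\zeta Q(\zeta)\,\mathbb Ef(\Pi+\zeta_1+\dots+\zeta_p)\le C_pK\sqrt{\mathbb Ef(\Pi)},$$

where $C_p$ depends only on $p$.

*Proof.* Let $S=\sum^{\ne}_\zeta Q(\zeta)/\kappa^{\otimes p}(\zeta)$. By the Mecke equation, the left side is $\mathbb E[f(\Pi)S]$. Expand $S^2$ according to which positions of the two tuples use the same copy. By the Mecke equation again, a pattern identifying positions $I$ with positions $I'$ contributes

$$\sum_\zeta\frac{Q_I(\zeta)Q_{I'}(\zeta)}{\kappa^{\otimes I}(\zeta)}\le K\sum_\zeta Q_{I'}(\zeta)\le K^2 .$$

The number of patterns depends only on $p$. Apply Cauchy–Schwarz and $f^2\le f$. ∎

### A.2 Proof of Lemma 1

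We add about $u/L$ decoy blocks to the messages and show that most coordinates remain decodable. If an item lay in no list, its owner's blocks could be exchanged with decoys without detection, and that coordinate could not be decoded.

All vectors below are restricted to the $su$ items of the box, and $\mathcal V=\mathcal V(\mathcal B)$.

**Step 1: an analyzer with accurate increments.** Clipping and averaging do not increase the error, so we may assume that $\mathcal A$ is bounded and deterministic. A *type* is a pair $(x,w)$, and we put $\mu(x,w)=u^{-s}\Pr[\mathcal R(x)=w]$. For a multiset $\omega$ of types, write $h(\omega)=\sum x$ and $M(\omega)=\sum w$.

For $|\omega|\le n$, define $\tilde{\mathcal A}(\omega)$ as follows. Add $n-|\omega|$ simulated users with a fixed input, run $\mathcal A$, subtract the simulated inputs, and take the expectation. For $|\omega|>n$, put $\tilde{\mathcal A}(\omega)=0$. Let $F=\tilde{\mathcal A}-h$.

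Let $\omega,\omega'$ be independent Poisson processes of intensity $\frac n4\mu$. Their total size is Poisson with mean $n/2$, so the event that it exceeds $n$ contributes $o(1)$ to the second moment of $F$. Thus $\mathbb E\|F(\omega+\omega')\|_2^2\le\mathcal V+1$. Define

$$
\Phi(\omega)=\mathbb E_{\omega'}\big[\tilde{\mathcal A}(\omega+\omega')-h(\omega')\big],\qquad
\Delta_{(x,w)}(\omega)=\nabla_{(x,w)}\Phi(\omega)-x .
$$

The vector $\Phi(\omega)$ depends only on $|\omega|$ and $M(\omega)$. Also $\Delta_\zeta(\omega)=\mathbb E_{\omega'}\nabla_\zeta F(\omega+\omega')$.

Let $\phi_j$ be the $j$-th term of the Fock identity for $F$ at intensity $\frac n2\mu$, summed over coordinates. Applying the same identity to $\Delta_\zeta$ at intensity $\frac n4\mu$ gives

$$\sum_\zeta\tfrac n4\mu(\zeta)\,\mathbb E\|\Delta_\zeta(\omega)\|_2^2=\sum_{j\ge1}j2^{-j}\phi_j\le\frac{\mathcal V+1}2 .$$

By (C1) and Markov's inequality, for $\xi\sim P$ independent of $\omega$,

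$$\Pr\big[\|\Delta_{(x,w)}(\omega)\|_2>\tfrac14\big]\le\frac{8(\mathcal V+1)}N\le0.008.\tag{9}$$

**Step 2: decoys leave most coordinates decodable.** Let $Z$ be an independent Poisson process of blocks with intensity $v(b)=u\lambda(b)/L$. Let $M(Z)$ be the sum of its blocks, and put

$$W=\big(|\omega|,\ M(\omega)+M(Z)\big).$$

Given $W$, the multiset $M(Z)$ determines $\Phi(\omega)$. We can encode $M(Z)$ by the indices of its messages in $W$, followed by a stop symbol. By (3), $|Z|$ is Poisson with mean $O(u/L)$, and $1\le u/L\le n$. Cauchy–Schwarz therefore gives

$$
\operatorname{Ent}(\Phi(\omega)\mid W)\le\mathbb E\big[(m|Z|+1)\ln(m|\omega|+m|Z|+1)\big]=O\Big(\frac{u\ln n}L\Big)=o(u).
$$

Let $\Psi(W,\Phi(\omega)+\Gamma)$ be the conditional expectation of $\Phi(\omega)$ given these two arguments. For an item $a$, define

$$f_a(\omega,Z)=\Pr_\Gamma\big[\,|\Psi_a(W,\Phi(\omega)+\Gamma)-\Phi_a(\omega)|\ge\tfrac14\,\big].$$

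Applying (8) conditionally on $W$ gives $\sum_a\mathbb Ef_a=o(u)$. There are $su$ items, so

$$\sum_a\sqrt{\mathbb Ef_a(\omega,Z)}=o(u).\tag{10}$$

**Step 3: consequences of maximum weight.** For an anchor $\alpha$, let $\pi(\alpha)=1$ if $\alpha=\emptyset$, and $\pi(\alpha)=P(y_0=\alpha)$ otherwise. Write $\alpha(\xi)$ for the anchor of $\xi$. Then $\sum_\alpha\pi(\alpha)\le2$, and by (C2),

$$P(\alpha(\xi)=\alpha)\le\pi(\alpha),\qquad P(a\in x,\ \alpha(\xi)=\alpha)\le\frac{8m}u\,\pi(\alpha).\tag{11}$$

Let $(b_i)_{i\in I}$ be some of the blocks of a fixed record with anchor $\alpha$. Put $b_I=\sum_{i\in I}b_i$ and $v_I=\prod_{i\in I}v(b_i)$. Merging these blocks, or merging them with the anchor, produces another cut. Since $\operatorname{wt}=v/L$, maximality gives

$$
u\lambda(b_I)\le v_I\quad\text{if }|I|\ge2,\qquad
u\lambda(\alpha+b_I)\le N\pi(\alpha)v_I\quad\text{if }\alpha\ne\emptyset,\ |I|\ge1.
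$$

We deduce three bounds, valid for every $I$ including $I=\emptyset$. In them the blocks and $\alpha$ are fixed, and $\xi\sim P$ is a fresh record.

- **(a)** $P(b_I\subseteq w)\le v_I$. For $|I|=1$ use $u\ge L$, and for $|I|\ge2$ use the first merging bound.
- **(b)** $u\,P(\alpha(\xi)=\alpha,\ \alpha+b_I\subseteq w)\le N\pi(\alpha)v_I$. If $\alpha=\emptyset$, use (a) and $u\le N$. If $I=\emptyset$, use (11) and $u\le N$. Otherwise use the second merging bound.
- **(c)** If $a$ lies in no $\Lambda(b_i)$, then $u\,P(a\in x,\ b_I\subseteq w)\le8m\,v_I$. For $I=\emptyset$ use (C2). For $|I|=1$ use the definition of the list. For $|I|\ge2$ use the first merging bound.

**Step 4: exchanging a user with decoys.** Say that a record *misses* $a$ if $a\in x$ and $a$ lies in the list of none of its blocks. Define measures on pairs of records by

$$
Q(\xi,\xi')=\frac{P(\xi)P(\xi')\,\mathbf 1[\alpha(\xi)=\alpha(\xi')]}{\pi(\alpha(\xi))},\qquad
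Q^a(\xi,\xi')=u\,Q(\xi,\xi')\,\mathbf 1[\xi\text{ misses }a].
$$

By (11), both marginals of $Q$ are at most $P$. For a pair $(\xi,\xi')$, consider two configurations.

- $\Pi_1$: add the type of $\xi$ to $\omega$, and the blocks of $\xi'$ to $Z$.
- $\Pi_2$: add the type of $\xi'$ to $\omega$, and the blocks of $\xi$ to $Z$.

The two records have the same anchor, so both configurations have the same $W$.

Regard $(\omega,Z)$ as one Poisson process. We check that, under $Q^a$, both ways of adding points satisfy Lemma 3 with $K=8m$. We do this separately for each number of added blocks, which is at most $m$. A marginal vanishes unless the specified blocks belong to a single record, so Step 3 applies to every non-zero value.

- *Marginals that include the added user.* Fix that user's record $\xi_0$ and a subfamily $(b_i)_{i\in I}$ of the added blocks. By (b), their mass is at most $NP(\xi_0)v_I$. Summing over records of type $(x,w)$ and using (C1) gives at most $\frac n4\mu(x,w)v_I$.
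- *Marginals of $\Pi_1$ without the user.* By (11), the $\xi'$-marginal of $Q^a$ is at most $8mP$. By (a), the mass is at most $8m\,v_I$.
- *Marginals of $\Pi_2$ without the user.* The $\xi$-marginal of $Q^a$ is at most $uP(\xi)\mathbf 1[\xi\text{ misses }a]$. By (c), the mass is at most $8m\,v_I$.

Lemma 3 and (10) now yield

$$\sum_a\sum_{\xi,\xi'}Q^a(\xi,\xi')\,\mathbb E\big[f_a(\Pi_1)+f_a(\Pi_2)\big]=o(u).\tag{12}$$

**Step 5: conclusion.** Let $\eta$ be the $P$-probability of missing some item, and let $\eta_\alpha$ be the part of it with anchor $\alpha$. By Cauchy–Schwarz,

$$Q(\xi\text{ misses some item})\ge\sum_\alpha\frac{\eta_\alpha^2}{\pi(\alpha)}\ge\frac{\eta^2}2 .$$

By (11), $Q(x\cap x'\ne\emptyset)\le8ms/u=o(1)$. Under the product of $Q$ and the law of $\omega$, (9) shows that both increment errors have norm at most $1/4$ outside a set of measure $0.016$.

Suppose that $\xi$ misses $a$, that $x\cap x'=\emptyset$, and that both increment errors have norm at most $1/4$. The values of $\Phi$ in $\Pi_1$ and $\Pi_2$ then differ by $x-x'$ plus a vector of norm at most $1/2$. Their $a$-th coordinates differ by at least $1/2$, so any value of $\Psi_a$ is at distance at least $1/4$ from one of them.

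The two configurations have the same $W$, and their Gaussian observations have means within distance $\sqrt{2s}+1/2$. The two observation laws thus have overlap at least a constant $c>0$. Hence $f_a(\Pi_1)+f_a(\Pi_2)\ge c$.

The left side of (12) is therefore at least $cu\,(\eta^2/2-0.016-o(1))$. It follows that $\eta^2\le0.032+o(1)$, and so $\eta\le1/5$. ∎

## Appendix B: Proof of the Cohort Bound

**Step 1: choosing the other users.** Call a message $z$ *light* for $x^*\in\mathcal B_0$ if $\rho_{x^*}(z)\le\nu(z)$. Call a multiset light if all its messages are light. Any fixed multiset of at most $m$ messages is light for at least $3/4$ of the choices of $x^*$. So we can fix $x^*$ with $P(w\text{ is light})\ge3/4$. For non-empty $b$, set

$$\lambda(b)=P(b\subseteq w)+\frac nT\Pr[b\subseteq\mathcal R(x^*)]\,\mathbf 1[b\text{ is light}].$$

The probability that $\mathcal R(x^*)$ contains a light message is at most $\sum_z\nu(z)\le T/n$. Each of the two terms therefore has total mass at most $2^m$, and (3) holds. We use the cuts and lists defined by this $\lambda$.

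Call a block *proper* if it contains a message of $y$. Call a record *good* if $w$ is light and every item of $x$ lies in the list of a proper block. The only possible improper block is the spare alone. By (C2), its list meets $x$ with probability at most $8m\cdot sL/u=o(1)$. Lemma 1 gives

$$P(\text{good})\ge\tfrac34-\tfrac15-o(1)\ge\tfrac12 .$$

A good record has a proper block, so $r\ge1$.

**Step 2: fixing a shape.** In each good record, assign every item to one proper block whose list contains it. Let the $i$-th proper block contain $j_i\ge1$ messages of $y$ and receive $s_i\ge0$ items. Then $\sum_ij_i\le r$ and $\sum_is_i=s$. There are $O(1)$ possible *shapes* $((j_i,s_i))_i$. Fix one whose good records have probability at least $c$.

Write $T_+=\max\{T,u\}=u^\sigma$, where $\sigma\ge1$, and put

$$e_i=s_i-1-j_i(\sigma-1),\qquad I=\{i:e_i\ge0\}.$$

We will prove

$$u^{\sum_{i\in I}e_i}\lesssim\frac nN\cdot\frac T{T_+}.\tag{13}$$

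If $I$ is empty, then $\sigma>1$, because some $s_i\ge1$. In that case $T_+=T$ and (13) is trivial. So assume $I\ne\emptyset$. Put $J=\sum_{i\in I}j_i\ge1$ and $s_I=\sum_{i\in I}s_i$.

**Step 3: the attack.** Let $\mathcal F$ be the set of tuples $(b_i)_{i\in I}$ that arise from good records of the fixed shape. For $x\in\mathcal B$, let $E_x$ be the event that the shuffled multiset contains $b_I=\sum_{i\in I}b_i$ for some tuple in $\mathcal F$ with

$$\Big|x\cap\bigcup_{i\in I}\Lambda(b_i)\Big|\ge s_I .\tag{14}$$

Let $D_*=(x^*,\dots,x^*)$ and $D_x=(x,x^*,\dots,x^*)$, with $x$ uniform in $\mathcal B$. Under $D_x$, the event $E_x$ occurs whenever the first user's input and output come from a good record of the fixed shape. By (C1), this has probability at least $cN/n$. Since $\delta\le1/n=o(N/n)$, privacy gives

$$\mathbb E_x\Pr[M(D_*)\in E_x]\ge cN/n.\tag{15}$$

**Step 4: counting imitations.** Fix a tuple in $\mathcal F$ and a good record that produces it. If $b_I\subseteq M(D_*)$, then $b_I$ can be partitioned into parts $b'_1,\dots,b'_\ell$ sent by distinct users. There are $O(1)$ partitions. The probability of any one of them is at most

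$$\prod_{l=1}^\ell n\Pr[b'_l\subseteq\mathcal R(x^*)].$$

All parts are light, so the $l$-th factor is at most $T\lambda(b'_l)=(L^2T/u)\operatorname{wt}(b'_l)$. There are two cases.

- *$1\le\ell\le J$.* Replacing the blocks indexed by $I$ with these parts gives another cut of the record. All weights are positive, so maximality gives $\prod_l\operatorname{wt}(b'_l)\le\prod_{i\in I}\operatorname{wt}(b_i)$. The probability is at most $(L^2T/u)^\ell\prod_{i\in I}\operatorname{wt}(b_i)$.
- *$\ell=J+1$.* Then $b_I$ includes the spare $y_0=\{z\}$, and all parts are singletons. By lightness and (C3), the spare's factor is at most $n\nu(z)\le32m^2L\cdot NP(y_0)/L$. Compare with the cut that makes $y_0$ the anchor and the other $J$ messages singleton blocks. The probability is at most $32m^2L\,(L^2T/u)^J\prod_{i\in I}\operatorname{wt}(b_i)$.

For $1\le\ell\le J$ we have $(T/u)^\ell\le(T/T_+)(T_+/u)^J$. Also $\sum_b\operatorname{wt}(b)\le u$ by (3). Hence

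$$\sum_{\mathcal F}\Pr[b_I\subseteq M(D_*)]\lesssim\frac T{T_+}\Big(\frac{T_+}u\Big)^Ju^{|I|}.$$

For a fixed tuple, the union of its lists has at most $msL$ items. So a uniform $x$ satisfies (14) with probability at most $2^s(msL/u)^{s_I}$. Since $x$ is independent of $M(D_*)$,

$$\mathbb E_x\Pr[M(D_*)\in E_x]\lesssim\frac T{T_+}\,u^{J(\sigma-1)+|I|-s_I}=\frac T{T_+}\,u^{-\sum_{i\in I}e_i}.$$

Together with (15), this proves (13).

**Step 5: integrality.** Split each $s_i$ as evenly as possible into $j_i$ non-negative integers $g$. We claim that these parts satisfy

$$\sum_g\max\{g-\sigma,0\}\le\max\{e_i,0\}.$$

This is clear if no part exceeds $\sigma$. If one does, then each of the other $j_i-1$ parts exceeds $\sigma-1$ and contributes at most $g-\sigma+1$. The sum is then at most $s_i-j_i\sigma+j_i-1=e_i$.

Collect the parts of all proper blocks and pad with zeros, to obtain $r$ non-negative integers with sum $s$. Their $j$ largest sum to at least $G_j(r)$. Therefore

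$$G_j(r)-j\sigma\le\sum_{i\in I}e_i .$$

Substituting into (13) gives $u^{G_j(r)}\lesssim\frac nN\,T\,T_+^{\,j-1}$. ∎

## Appendix C: Proof of Privacy of the Two-Resolution Mechanism

Let the first user hold $x$ or $x'$. Condition on the other users' branches and real messages, whose law does not depend on the first user's input. Let $B$ be the number of their dummies. By a Chernoff bound, $B\ge T/4$ except with probability $e^{-\Omega(L)}$. Fix such a $B$. The remaining $J=B+m$ messages are these dummies and the first user's messages. It suffices to prove privacy for these messages listed in uniformly random order.

Consider a label $\ell$ with range $t_\ell$ and group size $g_\ell$. Say that a message *matches $x$ at $\ell$* if it has label $\ell$ and its pairs are those of the corresponding group of $x$ under its own hash. A dummy does so with probability

$$p_\ell=\frac1{(2m-1)(2t_\ell)^{g_\ell}}.$$

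A real message with label $\ell$ is distributed as a dummy conditioned on this event. Let $Y_\ell(x)$ be the number of the $J$ messages that match $x$ at $\ell$, divided by $Jp_\ell$.

We compute the density of the list with respect to $J$ independent dummies by averaging over the positions of the real messages. Messages with different labels occupy different positions, so the sum over positions factorizes. With $(J)_i=J(J-1)\cdots(J-i+1)$, the density is

$$
\varphi_x=(1-q)\frac{J^m}{(J)_m}\prod_{\ell\text{ fine}}Y_\ell(x)
+q\,\frac{J^{m-1}}{(J)_{m-1}}\prod_{\ell\text{ coarse}}Y_\ell(x).\tag{16}
$$

Under either input, each match count for $x$ or for $x'$ is a $\mathrm{Binomial}(B,p_\ell)$ variable plus a number between $0$ and $m$. Fix a small constant $\theta>0$. By Chernoff bounds, the following hold for both $x$ and $x'$, except with probability $e^{-\Omega(L)}$.

- For every fine label, $|Y_\ell-1|\le\theta$. This uses $Bp_\ell\ge cT/t^k\ge cL$.
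- For every coarse label, the count is at most $6Bp_\ell+L+m$. Hence $Y_\ell\le CL\max\{1,u^{g_\ell}/T\}$.

On this event, writing $G_0=0$, the second term of (16) is at most

$$
CL^{m-1}q\prod_{\ell\text{ coarse}}\max\Big\{1,\frac{u^{g_\ell}}T\Big\}
=CL^{m-1}q\max_{0\le j\le m-1}\frac{u^{G_j}}{T^j}\le\frac CL,
$$

by (7). The first term lies between $(1-\theta)^m-o(1)$ and $(1+\theta)^m+o(1)$. For $\theta$ small enough, both $\varphi_x$ and $\varphi_{x'}$ therefore lie in $[e^{-\epsilon/2},e^{\epsilon/2}]$.

Thus the likelihood ratio is at most $e^\epsilon$, outside an event of probability $e^{-\Omega(L)}\le n^{-c_0}\le\delta$. ∎
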